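# Value-based Episodic Memory beyond Deterministic Environments: Sharp Bias, Convergence and an Optimal Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) with a $V$-function alone never evaluates an action outside the dataset. Ma et al. (2022) proved that one such method, Value-based Episodic Memory (VEM), converges in deterministic environments and becomes unbiased as its expectile level tends to one. We replace this limit by a two-sided bound that holds at every iteration and in stochastic environments, with the memory maximum taken along sampled trajectories. Each of its three terms is sharp. The underestimation is attained exactly, the optimization error is of order $1/k$ uniformly in the expectile level, and the overestimation grows like the square root of the logarithm of the memory length. With noise level $\sigma$, the best-tuned expectile operator has worst-case error of order $\sigma^{2/3}$. Clipping negative temporal-difference errors reduces this to order $\sigma$. We prove that the clipped operator is minimax optimal, including the constant, among all estimators that see only states and rewards.

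## 1 Introduction

In many applications of RL, new interaction is costly and the agent must learn from logged experience. The central difficulty is that value estimates are unreliable at actions the logs do not contain.

One family of methods constrains or penalizes such actions (Fujimoto et al., 2019; Kumar et al., 2020). A second family avoids them altogether. Expectile $V$-Learning (EVL) fits a state value with an asymmetric loss at level $\tau$, and VEM strengthens its targets with the best multi-step return along each stored trajectory (Ma et al., 2022). Neither uses action labels to learn values, so both can mistake a lucky outcome for a good decision.

The analysis of Ma et al. excludes luck by assuming determinism. It gives no bias bound at any $\tau<1$, and its contraction rate degenerates as $\tau\to1$. It also treats a maximum of expected returns, whereas the algorithm averages a maximum of sampled returns. The best stochastic bound we know of concerns a related fixed-length operator (Ghanem and Ghogho, 2026). Its optimistic term is linear in $\kappa=\tau/(1-\tau)$, and its pessimistic term does not decrease with $\tau$.

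We make three contributions. First, let $H$ be the effective horizon, $m$ the memory length, $\sigma$ the noise level and $C$ the coverage coefficient of an optimal policy. We prove that the $k$-th iterate of VEM satisfies

$$
-\frac{C\,\big(J^*-J(\mu)\big)}{C+\kappa-1}-\frac{CH^2}{k}
\;\le\; \rho V_k-J^*\;\le\;
\frac{H\sigma}{2}\sqrt{\kappa\big(2+\ln\min\{m,H\}\big)+4}.
$$

Here $\rho V_k$ is the estimated initial value, $J^*$ the optimal return and $J(\mu)$ the return of the behavior policy. Second, we give a matching example for each term, and so determine the error of EVL and VEM under the best choice of $\tau$. Third, we find the exact minimax error of learning from states and rewards, and an operator that attains it.

## 2 Background

### 2.1 Preliminaries

The environment is an MDP with countable state and action spaces, random rewards in $[0,1]$, discount $\gamma\in(0,1)$ and initial law $\rho$. We write $H=1/(1-\gamma)$, $\rho V=\mathbb E_{s\sim\rho}V(s)$ and $x_+=\max\{x,0\}$. A policy $\pi$ has return $J(\pi)$ and occupancy

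$$d^\pi(s,a)=(1-\gamma)\sum_i\gamma^i\Pr\nolimits^\pi(s_i=s,a_i=a).$$

Data come from a stationary behavior policy $\mu$. We call $\pi$ **$C$-covered** if $d^\pi\le Cd^\mu$, as in Rashidinejad et al. (2021).

For bounded $V$, let $\delta=r+\gamma V(s')-V(s)$ be the sampled temporal-difference (TD) error. Telescoping gives

$$J(\pi)-\rho V=H\,\mathbb E_{d^\pi}[\delta].\tag{1}$$

The **noise of $V$** is $\xi=\delta-\mathbb E[\delta\mid s,a]$. The environment has **noise level $\sigma$** if the noise of $V^*$ satisfies $\mathbb E[\xi^2\mid s,a]\le\sigma^2$ for all $(s,a)$. Deterministic environments have $\sigma=0$.

More generally, a centered integrable variable $Z$ **dominates** the noise of $V$ if

$$\mathbb E[(\xi-t)_+\mid s,a]\le\Psi(t):=\mathbb E(Z-t)_+\qquad\text{for all }s,a,t.$$

Under noise level $\sigma$ we have $\mathbb E|\xi-t|\le\sqrt{\sigma^2+t^2}$. Domination then holds with

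$$\Psi_\sigma(t)=\tfrac12\big(\sqrt{\sigma^2+t^2}-t\big)$$

(Scarf, 1958), which corresponds to a scaled Student variable with two degrees of freedom.

### 2.2 Expectile V-Learning and Its Known Guarantees

Let $\tau\in[\frac12,1)$ and $\kappa=\tau/(1-\tau)$. With the largest step size that Ma et al. allow, the EVL update is

$$\mathcal TV(s)=V(s)+\mathbb E_\mu[\psi(\delta)\mid s],\qquad \psi(u)=\max\{u,u/\kappa\}.$$

Let $\mathcal T^\mu$ be the Bellman expectation operator. They model a memory of length $m$ by

$$\mathcal T_{\rm vem}V=\max_{0\le n<m}(\mathcal T^\mu)^n\mathcal TV.$$

For deterministic environments, their Lemmas 1, 3 and 4 show that both operators contract at rate $\gamma_\tau=1-(1-\gamma)/\kappa$, and that their common fixed point tends to $V^*$ as $\tau\to1$.

## 3 Method

This section defines the two operators we analyze and the rule that turns their values into a policy.

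### 3.1 Memory along Sampled Trajectories

Along a behavior trajectory, let $\delta_i$ be the $i$-th TD error and put

$$S_n=\sum_{i<n}\gamma^i\delta_i,\qquad G_n=V(s_0)+S_n=\sum_{i<n}\gamma^ir_i+\gamma^nV(s_n).$$

VEM takes its maximum before the regression averages it. The corresponding operator is

$$\mathcal MV(s)=\mathbb E_\mu\Big[\max_{0\le n<m}\big(G_n+\gamma^n\psi(\delta_n)\big)\;\Big|\;s_0=s\Big].$$

We have $\mathcal T\le\mathcal T_{\rm vem}\le\mathcal M$, with equality when $m=1$.

We include the term $n=0$, as $\mathcal T_{\rm vem}$ does. The recursion displayed by Ma et al. starts at $n=1$. Removing a term only lowers the target, so the upper bound in Theorem 2(b) also covers that variant.

### 3.2 Clipped V-Learning

EVL shrinks a negative TD error by the factor $\kappa$. We instead cut it off at a level $\beta\ge0$:

$$\mathcal C_\beta V(s)=V(s)+\mathbb E_\mu[\max\{\delta,-\beta\}\mid s].$$

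This score is the derivative of the Sparse $Q$-Learning loss of Xu et al. (2023), up to scale. They apply it to the advantages of a learned $Q$-function, while we apply it to sampled TD errors. Memory may be added in the averaged form $\max_{0\le n<m}(\mathcal T^\mu)^n\mathcal C_\beta$.

### 3.3 Weighted Policy Learning

Cloning the logged actions with weights $f(\delta)\ge0$ yields

$$\pi_f(a\mid s)\propto\mu(a\mid s)\,\mathbb E[f(\delta)\mid s,a].$$

For EVL we take $f=1$ on positive errors and $f=1/\kappa$ otherwise, following Hansen-Estruch et al. (2023). For the clipped operator we take $f(\delta)=\mathbf 1\{\delta>-\beta\}$.

## 4 Theoretical Analysis

We bound the underestimation first and the overestimation second. We then prove that clipping is optimal and illustrate the results on a small example. All iterations start from $V_0=0$. Complete proofs are in Appendix A.

### 4.1 Convergence Property under Stochastic Dynamics

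The memory operator has a simple closed form, in which the expectile acts only on the first step.

**Lemma 1.** *In any MDP,*

$$\mathcal MV(s)=V(s)+\mathbb E_\mu[W\mid s_0=s],\qquad W=\max\{\delta_0/\kappa,\,S_1,\dots,S_m\}.\tag{2}$$

*The operator $\mathcal M$ is a monotone $\gamma_\tau$-contraction. The iterates $V_k=\mathcal M^kV_0$ lie in $[0,H]$, are nondecreasing in $\tau$, and increase to the fixed point $V_\infty$.*

Next, we bound how far the iterates can fall below any covered policy.

**Theorem 1.** *For every $C$-covered policy $\pi$ and all $k,m\ge1$,*

$$J(\pi)-\rho V_k\le\frac{C}{C+\kappa-1}\big(J(\pi)-J(\mu)\big)+\frac{CHD}{k},$$

*where*

$$D=\mathbb E_{d^\mu}[V_\infty-V_1]\le\min\big\{H,\ \mathbb E_{d^\mu}[V_\infty-V^\mu]+\gamma^mH\big\}.$$

*The same bound holds for the iterates of $\mathcal T_{\rm vem}$.*

Neither term can be improved, even in deterministic environments.

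**Proposition 1.** *There are deterministic MDPs with a $C$-covered optimal policy in which the following hold for all $\tau$ and $m$.*

*(a) Given $C\ge1$,*

$$J^*-\rho V_\infty=\frac{C\,(J^*-J(\mu))}{C+\kappa-1}=\frac{H(C-1)}{C+\kappa-1}.$$

*(b) Given $\gamma\ge\frac12$, $C\ge4$ and $k\ge CH$, we have $J^*-\rho V_k\ge c\,CH^2/k$ for an absolute constant $c>0$.*

**Remark 1.** To reach optimization error $\epsilon H$, the contraction bound asks for about $\kappa H\ln(1/\epsilon)$ iterations, which diverges as $\tau\to1$. Theorem 1 asks for $CD/\epsilon\le CH/\epsilon$ iterations at every $\tau$. A long memory reduces $D$ to the distance between the fixed point and the behavior value, so it helps most on good datasets.

### 4.2 The Price of Episodic Memory

We now turn to overestimation. Write $\ell=\min\{m,H\}$. Let $e_\tau(Z)$ be the $\tau$-expectile of $Z$, which is the solution $g\ge0$ of $g=(\kappa-1)\Psi(g)$.

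**Theorem 2.**

*(a) If $m=1$ and $Z$ dominates the noise of $V^*$, then $V_\infty\le V^*+He_\tau(Z)$. At noise level $\sigma$ this reads*

$$V_\infty\le V^*+H\sigma\frac{\kappa-1}{2\sqrt\kappa},$$

*and equality is attained whenever $\sigma(\kappa+1)\le\sqrt\kappa$.*

*(b) At noise level $\sigma$, for every $m$,*

$$V_\infty\le V^*+\frac{H\sigma}{2}\sqrt{\kappa(2+\ln\ell)+4}.$$

*(c) For each $\epsilon>0$ there is an $\ell_0$, depending only on $\epsilon$, with the following property. Let $\ell\ge\ell_0$, $\kappa\ge1$ and $0<\sigma\le(\ell\sqrt{\kappa\ln\ell})^{-1}$. Then some MDP with noise level $\sigma$, in which $\mu$ is optimal, has*

$$\rho V_\infty\ge J^*+(1-\epsilon)\frac{H\sigma}{2}\sqrt{\kappa\ln\ell}.$$

**Remark 2.** The fixed point of $\mathcal T_{\rm vem}$ does not depend on $m$, but that of the sampled operator does. For a random walk with i.i.d. steps of mean $-g$ and variance $\sigma^2$, the expected maximum is at most $\sigma^2/(2g)$ at any length (Kingman, 1962). Part (c) shows that state-dependent noise destroys this protection, even at $\tau=\frac12$.

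Combining the two sides gives the best accuracy that tuning can achieve. Put

$$\varepsilon_\star=\tfrac12\sigma\sqrt{C-1}.$$

Let $\mathrm{Err}_m(\sigma)=\inf_\tau\sup|\rho V_\infty-J^*|/H$, where the supremum is over MDPs and behavior policies with noise level $\sigma$ and a $C$-covered optimal policy.

**Corollary 1.** *Fix $C>1$, $\gamma$ and $m$, and let $\sigma\to0$. Then $\mathrm{Err}_1(\sigma)/\varepsilon_\star^{2/3}\to1$. The lower and upper limits of $\mathrm{Err}_m(\sigma)/(\varepsilon_\star^2\ln\ell)^{1/3}$ both tend to $1$ as $\ell\to\infty$.*

### 4.3 Optimality of Clipped V-Learning

Call an estimator **action-free** if it depends only on the law of $(s_0,r_0,s_1,r_1,\dots)$ under $\mu$, or on any number of samples from that law. All the value estimates above are action-free. For $C>1$ define

$$R_C(Z)=\min_t\{t+C\Psi(t)\}.$$

The minimum is attained and equals $C\int_{1-1/C}^1q_Z(u)\,du$, where $q_Z$ is the quantile function of $Z$ (Rockafellar and Uryasev, 2002).

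**Theorem 3.** *Suppose $Z$ dominates the noise of $V^*$.*

*(a) Let $\Psi(t)\le\beta$. With or without averaged memory, the clipped iterates increase to the same fixed point $V_\infty$ of $\mathcal C_\beta$. For every $C$-covered $\pi$,*

$$J(\pi)-H(C-1)\beta-\frac{CH^2}{k}\le\rho V_k\le J^*+H(t+\beta).$$

*(b) Let $C>1$ and $R_C(Z)\le1-1/C$. Over all such environments with a $C$-covered optimal policy, the minimax absolute error of action-free estimators of $J^*$ is exactly $HR_C(Z)/2$. It is attained by $\rho V_\infty$ plus an explicit constant.*

*(c) If $C>1$ and $2\varepsilon_\star\le1-1/C$, the corresponding minimax error at noise level $\sigma$ is exactly $H\varepsilon_\star$. It is attained by $\rho V_\infty$ itself, with $\beta=\sigma/(2\sqrt{C-1})$.*

The value guarantee transfers to the learned policy when the noise condition holds for the learned value.

**Theorem 4.** *Suppose $Z$ dominates the noise of $V_\infty$. Compute $\pi_f$ from $V_\infty$, and let $\pi$ be $C$-covered.*

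*(a) For EVL,*

$$J(\pi)-J(\pi_f)\le\frac{C}{C+\kappa-1}\big(J(\pi)-J(\mu)\big)+He_\tau(Z).$$

*(b) For the clipped operator with $\beta>0$ and $\Psi(t)\le\beta$,*

$$J(\pi)-J(\pi_f)\le H(t+C\beta).$$

*Domination is needed only at the point $t$. For $C>1$, the infimum of this bound is $HR_C(Z)$.*

*(c) Let $C>1$ and $R_C(Z)\le1-1/C$. There is an MDP with a $C$-covered optimal policy, in which $Z$ dominates the noise of every $V$, with the following property. Cloning with any nonnegative weights computed from states and rewards loses at least $\frac{C-1}{2C-1}HR_C(Z)$.*

For $C\ge2$, part (b) is therefore optimal within a factor of three among such weighted cloning methods.

**About nearly deterministic dynamics.** Suppose each outcome $(r,s')$ takes a nominal value with probability at least $1-\varepsilon$. Let $0\le V\le H$, and let $Y,Y'$ be independent copies of $r+\gamma V(s')$ given $(s,a)$. Then $\mathbb E\xi_+\le\frac12\mathbb E|Y-Y'|\le\varepsilon H$. Theorem 4(b) with $t=0$ and $\beta=\varepsilon H$ gives a loss of at most $C\varepsilon H^2$.

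### 4.4 Toy Example

Consider one state whose logged reward is $b$ with probability $1/C$ and $0$ otherwise. The logs could come from a rare good action or from a lottery. These two explanations produce the lower bound in the table.

| Estimator | Worst-case error divided by $H$, for small $\sigma$ |
|---|---|
| EVL, best $\tau$ | $\sim\varepsilon_\star^{2/3}$ |
| VEM, best $\tau$, large $\ell$ | $\sim(\varepsilon_\star^2\ln\ell)^{1/3}$ |
| Clipped $V$-learning | $\varepsilon_\star$ |
| Any action-free estimator | at least $\varepsilon_\star$ |

Take $C=5$ and $\sigma=0.001$. The best level for EVL is $\kappa\approx398$, with worst-case normalized error about $0.01$. The clipped operator has worst-case normalized error $0.001$.

## 5 Related Work

**Expectile Value Learning.** Asymmetrically weighted TD errors and their contraction property go back to Mihatsch and Neuneier (2002). Clavier et al. (2024) relate expectile backups to robust MDPs. Kostrikov et al. (2022) remove the effect of luck by learning a separate $Q$-function and prove a limit as $\tau\to1$. Such methods use action labels, so our minimax lower bound does not apply to them.

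Ghanem and Ghogho (2026, Theorem 3) bound the bias of an $n$-step expectile operator on $Q$-functions, with noise coefficient $(\kappa-1)/2$. The scalar constant in Theorem 2(a) is the known worst-case expectile for a given mean and variance (see Y. Hu et al., 2024). Clipped scores appear in Xu et al. (2023) and Sikchi et al. (2024), so our contribution there is the optimality theorem. Controlling returns by positive Bellman residuals, as in the proof of Theorem 1, is familiar from smoothed linear programming (Desai et al., 2012).

**Episodic Control and Luck.** H. Hu et al. (2021) introduced the planning recursion that VEM uses. Their stochastic guarantee requires the largest possible return to be close to the optimal value, whereas ours needs only a one-step variance bound. Paster et al. (2022) show that conditioning on outcomes rewards luck. Brandfonbrener et al. (2022) prove a loss of order $\varepsilon H^2/\alpha$ for return-conditioned learning under nearly deterministic dynamics, where $\alpha$ is the probability that a whole behavior trajectory has the target return. Our bound $C\varepsilon H^2$ uses an occupancy ratio, which can be exponentially smaller than $1/\alpha$.

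## 6 Conclusion

We determined the worst-case bias and convergence rate of expectile $V$-learning with episodic memory in stochastic environments. The expectile level trades coverage against noise, and sampled memory worsens this trade-off by a logarithmic factor. Clipping attains the best accuracy possible without action labels. Like the results of Ma et al., our upper bounds concern exact expectations. Sampling error and function approximation are not covered.

## Appendix A: Theoretical Analysis

### A.1 Proof of Lemma 1

Since $G_{n+1}-G_n=\gamma^n\delta_n$,

$$G_n+\gamma^n\psi(\delta_n)=\max\big\{G_{n+1},\ (1-\tfrac1\kappa)G_n+\tfrac1\kappa G_{n+1}\big\}.$$

For $n\ge1$, the second entry is at most $\max\{G_n,G_{n+1}\}$ and can be dropped from the overall maximum. The target is therefore

$$\max\big\{(1-\tfrac1\kappa)G_0+\tfrac1\kappa G_1,\ G_1,\dots,G_m\big\},$$

which is (2).

Each entry is nondecreasing in $V$ and lies in $[0,H]$ when $V$ does. Adding a constant $c\ge0$ to $V$ raises each entry by at most $\gamma_\tau c$. Hence $\mathcal M$ is a monotone $\gamma_\tau$-contraction. The iterates increase because $V_1\ge V_0$. They are nondecreasing in $\tau$ because $\psi$ is nondecreasing in $\kappa$. ∎

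We will use the following consequence. For bounded $U$, $\mathcal MU\le U$ implies $V_\infty\le U$, and $\mathcal MU\ge U$ implies $V_\infty\ge U$.

### A.2 Proof of Theorem 1

Let $V$ be bounded. By (1) and coverage,

$$J(\pi)-\rho V\le CH\,\mathbb E_{d^\mu}[\delta_+],\qquad J(\mu)-\rho V=H\,\mathbb E_{d^\mu}[\delta].$$

Since $\kappa\psi(u)=(\kappa-1)u_++u$,

$$
\begin{aligned}
C\kappa H\,\mathbb E_{d^\mu}[\mathcal TV-V]
&\ge(\kappa-1)\big(J(\pi)-\rho V\big)+C\big(J(\mu)-\rho V\big)\\
&=(C+\kappa-1)\big(J(\pi)-\rho V\big)-C\big(J(\pi)-J(\mu)\big).
\end{aligned}
$$

Take $V=V_i$. We have $\mathcal TV_i\le V_{i+1}$, $V_i\le V_{i+1}$ and $\kappa\le C+\kappa-1$. Therefore

$$J(\pi)-\rho V_i\le\frac{C\,(J(\pi)-J(\mu))}{C+\kappa-1}+CH\,\mathbb E_{d^\mu}[V_{i+1}-V_i].$$

Average over $i=1,\dots,k$, using $V_i\le V_k$ and $V_{k+1}\le V_\infty$. This gives the stated inequality.

The bound on $D$ follows from $0\le V_1\le V_\infty\le H$ and $V_1\ge(\mathcal T^\mu)^m0\ge V^\mu-\gamma^mH$. The operator $\mathcal T_{\rm vem}$ is also monotone, preserves $[0,H]$ and dominates both $\mathcal T$ and $(\mathcal T^\mu)^m$, so the same proof applies to it. ∎

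### A.3 Proof of Proposition 1

**(a)** The initial state has two actions. The first has behavior probability $1/C$, pays $1$ and leads to an absorbing state paying $1$. The second pays $0$ and leads to an absorbing state paying $0$.

The absorbing states have fixed-point values $H$ and $0$, so $\delta_i=0$ for $i\ge1$ and $W=\psi(\delta_0)$. The initial value $v$ solves $\kappa(H-v)=(C-1)v$. Together with $J^*=H$ and $J(\mu)=H/C$, this gives the claim.

**(b)** Put $L=\lceil H\rceil$, $p=H/(16k)$ and $w=Cp/64$. Then $p\le1/64$, $w\le\frac12$ and $\frac18\le\gamma^L\le e^{-1}$.

The states are $o,z_0,\dots,z_{2L}$, and $\rho$ puts mass $w$ on $z_L$ and the rest on $o$.

- State $z_0$ is absorbing and pays $1$. All other rewards are $0$.
- At $z_d$ with $d\ge1$, the action *go* leads to $z_{d-1}$ and has behavior probability $p$. The other action stays at $z_d$.
- At $o$, one action leads to $z_0$ and has probability $\frac12$. For each $d\ge1$, one action leads to $z_d$ and has probability $1/(4L)$.

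*Coverage.* The optimal policy moves from $o$ to $z_0$ and always plays *go*. Its occupancy ratio is $2$ at $o$ and at most $4$ at $z_0$. It puts mass at most $w/H$ on $(z_d,\textit{go})$ for $1\le d\le L$, and none elsewhere.

Let $x=\gamma p/(1-\gamma+\gamma p)\le\gamma$ be the expected discount over one geometric waiting time. Counting the behavior trajectories that enter at $z_d,\dots,z_{d+L-1}$ gives

$$d^\mu(z_d,\textit{go})\ge\frac{1-w}{4LH}\sum_{j=1}^Lx^j=\frac{1-w}{4L}\,\gamma p\,(1-x^L)\ge\frac{p}{64H}.$$

So the ratio is at most $64w/p=C$.

*Slow progress.* Let $\Phi(z_d)=H\gamma^{2d}$, and let $V=A\Phi$ on the chain, with $A\ge1$. The target of $\mathcal M$ is at most $\sup_{n\ge0}G_n$.

Up to the time $z_0$ is reached, $G_n=A\Phi(s_0)\gamma^{-X_n}$. Here $X_n$ is a walk from $0$ that steps $+1$ with probability $p$ and $-1$ otherwise. After that time $G_n$ does not increase, because $1+\gamma AH\le AH$.

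The maximum $X^*$ of the walk satisfies $\Pr(X^*\ge j)=\theta^j$ with $\theta=p/(1-p)$. Thus

$$\mathbb E\gamma^{-X^*}=1+\frac{\theta(1-\gamma)}{\gamma-\theta}\le1+\frac{8p}{H}=1+\frac1{2k}.$$

By induction, $V_k\le e^{1/2}\Phi$ on the chain. Hence $V_k(z_L)\le e^{-1/2}H\gamma^L$, while $V^*(z_L)=H\gamma^L\ge H/8$.

In a deterministic MDP all TD errors of $V^*$ are nonpositive, so $V_k\le V^*$ everywhere. It follows that $J^*-\rho V_k\ge w(1-e^{-1/2})H/8$, where $w=CH/(1024k)$. ∎

### A.4 Proof of Theorem 2(a) and (b)

Let $U=V^*+Hg$, and let $\xi_i$ be the noise of $V^*$ at step $i$. Since $Q^*\le V^*$, the TD errors of $U$ satisfy $\delta_i\le\xi_i-g$. The variable $W$ is nondecreasing in every $\delta_i$. It therefore suffices to show $\mathbb EW\le0$ from every state when $\delta_i=\xi_i-g$.

**(a)** For $g=e_\tau(Z)$,

$$\kappa\,\mathbb E\psi(\xi_0-g)\le(\kappa-1)\Psi(g)-g=0.$$

Solving $g=(\kappa-1)\Psi_\sigma(g)$ gives $g=\sigma(\kappa-1)/(2\sqrt\kappa)$.

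For equality, take one state and one action. The reward is $b=\sigma(\kappa+1)/\sqrt\kappa\le1$ with probability $1/(\kappa+1)$ and $0$ otherwise. Its variance is $\sigma^2$. We have $V_\infty=Hb/2$ and $V^*=Hb/(\kappa+1)$, whose difference is $Hg$.

**(b)** If $\sigma=0$, take $g=0$. Otherwise put

$$\Lambda=2+\ln\ell,\qquad g^2=\sigma^2\big(\kappa\Lambda/4+1\big).$$

Define $c_0=1-1/\kappa$, $c_i=\gamma^i$ for $i\ge1$, and $u_i=c_0+\dots+c_i$. Let

$$X_i=\sum_{j<i}c_j\xi_j,\qquad Y_i=\sum_{j<i}c_j(\xi_j-g),\qquad Y_i^*=\max_{0\le j\le i}Y_j.$$

For $n\ge1$ we have $S_n=\delta_0/\kappa+Y_n$. Hence $W=\delta_0/\kappa+Y_m^*$, and we must show $\mathbb EY_m^*\le g/\kappa$.

The increments of the running maximum are

$$Y_{i+1}^*-Y_i^*=(c_i\xi_i-x_i)_+,\qquad x_i=Y_i^*-Y_i+gc_i.$$

Since $Y_i^*\ge\max\{Y_i,0\}$, we have $x_i\ge\max\{gc_i,\ gu_i-X_i\}$. If $c_0=0$, the first increment vanishes and we omit it below.

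For $0<b\le a$ and real $X$,

$$\frac1{\max\{b,\,a-X\}}\le\frac1a+\frac X{a^2}+\frac{X^2}{a^2b}.\tag{3}$$

When $X\le a-b$, this follows from the identity $\frac1{a-X}=\frac1a+\frac X{a^2}+\frac{X^2}{a^2(a-X)}$. When $X\ge a-b$, the left side is constant and the right side is increasing.

The variable $x_i$ is determined before step $i$, and $(y-x)_+\le y^2/(4x)$ for $x>0$. The process $X_i$ is a martingale with $X_0=0$ and $\mathbb EX_i^2\le\sigma^2u_i$. Applying (3) with $a=gu_i$ and $b=gc_i$ gives

$$\mathbb E[Y_{i+1}^*-Y_i^*]\le\frac{\sigma^2c_i^2}{4}\,\mathbb E\frac1{x_i}\le\frac{\sigma^2}{4g}\Big(\frac{c_i^2}{u_i}+\mathbf 1\{i\ge1\}\frac{\sigma^2}{g^2}\frac{c_i}{u_i}\Big).$$

Let $h_j=1+\dots+\gamma^j$, so that $h_j\le\ell$ for $j<m$. For $i\ge1$ we have $c_i/u_i\le\gamma^{i-1}/h_{i-1}$. For $j\ge1$ we have $\gamma^j/h_j\le\ln(h_j/h_{j-1})$. Therefore

$$\sum_{1\le i<m}\frac{c_i}{u_i}\le1+\ln\ell,\qquad\sum_{0\le i<m}\frac{c_i^2}{u_i}\le\Lambda.$$

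Writing $B=\kappa\Lambda/4$, we conclude

$$\kappa g\,\mathbb EY_m^*\le\sigma^2B\Big(1+\frac1{B+1}\Big)\le\sigma^2(B+1)=g^2.\qquad∎$$

### A.5 Proof of Theorem 2(c)

We build a path of fair lotteries whose prizes grow with the distance from the start. Early states are inflated by all the lotteries ahead of them. Later states are inflated by a small chance of returning to the start.

*Parameters.* Fix $\eta\in(0,1/20)$ and set

$$K=\frac{128}{\eta^2},\qquad T=\lceil K/\eta\rceil+1,\qquad N=\lfloor\eta\ell\rfloor,$$

$$\lambda=\sum_{i=T}^{N-1}\frac1i,\qquad g=\frac\sigma2\sqrt{(1-10\eta)\kappa\lambda}.$$

Then $\ln\ell-O_\eta(1)\le\lambda\le\ln\ell$. For $\ell$ large in terms of $\eta$ alone, $N>T$ and $g\ge\sigma$.

*The MDP.* The states are $0,\dots,N$, and the start is $0$. The action *advance* moves $j$ to $\min\{j+1,N\}$, and *reset* moves it to $0$. The behavior policy resets with probability $K/j^2$ at $j\ge T$ and never at $j<T$.

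At $T\le j<N$, the reward under either action is

$$\tfrac12+b_j(I-p_j),\qquad b_j=2gj,\qquad p_j=\sigma^2/b_j^2,$$

where $I$ is a fresh Bernoulli$(p_j)$ variable. We call $I=1$ a *win*. Elsewhere the reward is $\frac12$.

The assumption on $\sigma$ gives $b_j\le\frac12$, so rewards lie in $[0,1]$. Every policy has value $H/2$, and the noise level is $\sigma$. Moreover,

$$b_jp_j\le\eta g,\qquad\sum_jp_j\le\eta,\qquad\sum_{j\ge T}K/j^2\le\eta.$$

*A lower comparison function.* Let $U(j)=H/2+Hg-\eta gj$. Its TD sums are

$$S_n=\sum_{i<n}\gamma^i\big(r_i-\tfrac12-g\big)+\eta g\,(s_0-\gamma^ns_n).$$

Hence

$$S_n\ge\sum_{i<n:\ \text{win at step }i}\gamma^ib_{s_i}-(1+\eta)gn+\eta g\,(s_0-s_n).\tag{4}$$

In particular, $\delta_0\ge-(1+2\eta)g$. With $S^*=\max_{1\le n\le m}S_n$, this gives

$$W\ge(S^*)_+-(1+2\eta)g/\kappa.$$

To prove $\mathcal MU\ge U$, it suffices to show $\mathbb E(S^*)_+\ge(1+2\eta)g/\kappa$ from every state $j$.

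*Case $j\ge T$.* Let $n_0=\lfloor\eta j/3\rfloor$, so that $\eta j/4\le n_0\le m$. During the first $n_0$ steps, the state stays in $[j,2j]$ until a reset. Each step therefore resets with probability at least $K/(4j^2)$.

Since $n_0K/(4j^2)\le1$, a reset occurs within $n_0$ steps with probability at least

$$\frac{n_0K}{8j^2}\ge\frac{\eta K}{32j}.$$

Just after that reset, (4) gives $S_n\ge\eta gj-(1+\eta)gn_0\ge\eta gj/2$. Thus $\mathbb E(S^*)_+\ge\eta^2Kg/64=2g$, which suffices.

*Case $j<T$.* For $T\le i<N$, let $E_i$ be the event that the trajectory reaches state $i$ with no reset and no earlier win, and then wins there. These events are disjoint, and $\Pr(E_i)\ge(1-2\eta)p_i$.

On $E_i$, take $n=i-j+1\le m$. We have $\gamma^{i-j}\ge1-N/H\ge1-\eta$, and both $n$ and $s_n$ are at most $i+1\le(1+\eta)i$. By (4),

$$S_n\ge gi\big[2(1-\eta)-(1+2\eta)(1+\eta)\big]\ge(1-6\eta)gi.$$

Summing over $i$,

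$$\mathbb E(S^*)_+\ge(1-8\eta)\frac{\sigma^2\lambda}{4g}=\frac{1-8\eta}{1-10\eta}\cdot\frac g\kappa\ge(1+2\eta)\frac g\kappa.$$

Hence $\mathcal MU\ge U$, and $V_\infty(0)\ge U(0)=J^*+Hg$. Choosing $\eta$ small and then $\ell_0$ large, both in terms of $\epsilon$, completes the proof. ∎

### A.6 Proof of Corollary 1

Rewards are nonnegative, so coverage gives $J(\mu)\ge J^*/C$. By Theorem 1 and Proposition 1(a), the worst normalized underestimation is exactly $(C-1)/(C+\kappa-1)$.

Put $\Gamma=1$ if $m=1$ and $\Gamma=\ln\ell$ otherwise. Define $\kappa_0$ by

$$\frac{C-1}{\kappa_0}=\frac\sigma2\sqrt{\kappa_0\Gamma}.$$

Both sides equal $(\varepsilon_\star^2\Gamma)^{1/3}$. As $\sigma\to0$, we have $\kappa_0\to\infty$ and $\sigma\sqrt{\kappa_0}\to0$, so the conditions on $\sigma$ in Theorem 2 hold at $\kappa_0$.

For the upper bound, take $\kappa=\kappa_0$ and apply Theorem 2(a) or (b). For the lower bound, the underestimation suffices when $\kappa\le\kappa_0$. When $\kappa>\kappa_0$, use the example of Theorem 2(a) or (c) built for $\kappa_0$, together with the monotonicity in $\tau$ from Lemma 1. ∎

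### A.7 Proof of Theorem 3

**(a)** We have

$$\mathcal C_\beta V(s)=\mathbb E_\mu\big[\max\{r+\gamma V(s'),\,V(s)-\beta\}\mid s\big].$$

This operator is monotone, preserves $[0,H]$ and dominates $\mathcal T^\mu$. By monotone convergence, its iterates increase to a fixed point $V_\infty$. Since $\mathcal T^\mu V_\infty\le V_\infty$, the version with averaged memory also fixes $V_\infty$. Its iterates lie between those of $\mathcal C_\beta$ and $V_\infty$, so they have the same limit.

By (1), coverage and the identity $\max\{\delta,-\beta\}=(\delta+\beta)_+-\beta$,

$$
\begin{aligned}
J(\pi)-\rho V&\le CH\,\mathbb E_{d^\mu}(\delta+\beta)_+-H\beta\\
&=H(C-1)\beta+CH\,\mathbb E_{d^\mu}[\mathcal C_\beta V-V].
\end{aligned}
$$

Averaging over the iterates as in A.2 gives the lower bound.

For the upper bound, let $g=t+\beta\ge t+\Psi(t)\ge0$ and $U=V^*+Hg$. Then

$$\mathcal C_\beta U-U\le\mathbb E(\xi-t)_+-\beta\le0.$$

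Also $\mathcal T^\mu U\le U$ and $V_0\le U$. Hence $V_k\le U$ for all $k$.

**(b)** Write $R=R_C(Z)$. Take a minimizing $t$ and $\beta=\Psi(t)$. By (a), $\rho V_\infty-J^*$ lies in a known interval of length $H(t+C\beta)=HR$. So the estimator $\rho V_\infty-H(t+\beta)+HR/2$ has error at most $HR/2$.

For the lower bound, write $Z=q_Z(\upsilon)$ with $\upsilon$ uniform on $(0,1)$, and let

$$Z'=\mathbb E\big[Z\mid\mathbf 1\{\upsilon>1-1/C\}\big].$$

Then $Z'$ equals $R$ with probability $1/C$ and $-R/(C-1)$ otherwise. By Jensen's inequality, $Z$ dominates both $Z'$ and $0$.

Put $b=RC/(C-1)\le1$. Consider two MDPs, each with one state and two actions of behavior probabilities $1/C$ and $1-1/C$.

- In the first, the actions pay $b$ and $0$ deterministically. Here $J^*=Hb$, and the optimal policy is $C$-covered.
- In the second, each action pays $b$ with probability $1/C$ and $0$ otherwise. Here $J^*=Hb/C$, the noise has the law of $Z'$, and $\mu$ is optimal.

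States and rewards have the same law in both MDPs, and the optimal returns differ by $HR$. Any action-free estimator therefore has expected error at least $HR/2$ in one of them.

**(c)** The equation $\Psi_\sigma(t)=\beta$ gives $t+\beta=\sigma^2/(4\beta)$. For $\sigma>0$ and $\beta=\sigma/(2\sqrt{C-1})$, both $t+\beta$ and $(C-1)\beta$ equal $\varepsilon_\star$. For $\sigma=0$, take $t=\beta=0$. Part (a) now gives the upper bound.

The two MDPs above with $R=2\varepsilon_\star$ have noise variance at most $R^2/(C-1)=\sigma^2$, which gives the lower bound. ∎

### A.8 Proof of Theorem 4

Let $\delta$ and $\xi$ be the TD error and the noise of $V_\infty$, and put $\bar\delta=\delta-\xi=\mathbb E[\delta\mid s,a]$. Suppose that at every state

$$\mathbb E_\mu[f(\delta)\mid s]>0,\qquad\mathbb E_\mu[f(\delta)(\bar\delta+g)\mid s]\ge0.\tag{5}$$

Then $\mathbb E_{a\sim\pi_f}\bar\delta\ge-g$ at every state, and (1) gives $J(\pi_f)\ge\rho V_\infty-Hg$.

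**(a)** Take $g=e_\tau(Z)$. At the fixed point, $\mathbb E[f(\delta)\delta]=\mathbb E\psi(\delta)=0$ at every state. Since $f\in\{1/\kappa,1\}$, we have $f(\delta)u\le\psi(u)$ for all $u$. Therefore

$$\mathbb E[f(\delta)(\bar\delta+g)]=-\mathbb E[f(\delta)(\xi-g)]\ge-\mathbb E\psi(\xi-g)\ge0.$$

So (5) holds. Combine it with Theorem 1 as $k\to\infty$.

**(b)** Take $g=t+\beta$. At the fixed point, $\mathbb E[f(\delta)(\delta+\beta)]=\beta>0$ at every state, so $\mathbb Ef(\delta)>0$. Moreover,

$$\mathbb E[f(\delta)(\bar\delta+g)]=\beta-\mathbb E[f(\delta)(\xi-t)]\ge\beta-\Psi(t)\ge0.$$

So (5) holds. Combine it with the lower bound of Theorem 3(a), whose proof uses no noise assumption.

**(c)** Take one state, with $R$ and $b$ as in A.7. A good action has behavior probability $1/C$ and pays $b$. A bad action has the remaining probability, and pays $b$ with probability $1/C$ and $0$ otherwise. The mean rewards differ by $R$. The noise of every $V$ is $0$ or has the law of $Z'$.

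Condition on all logged rewards. A given logged action is bad with probability $1$ if its reward is $0$, and with probability $(C-1)/(2C-1)$ if its reward is $b$. For any nonnegative weights computed from states and rewards, the bad action therefore carries at least the fraction $(C-1)/(2C-1)$ of the expected weight. The cloned policy plays it at least that often, and loses at least $\frac{C-1}{2C-1}HR$. ∎
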